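# Universality for the shape of the QR iterates of sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the matrix produced by $t$ steps of the unshifted QR algorithm looks like long before it is diagonal. The input is a dense $N\times N$ real or complex sample covariance matrix with aspect ratio in $(0,1)$, built from independent standardized entries with bounded moments of all orders. We assume $t\to\infty$ and $t\le N^{1-\delta}$. Away from the two ends of the diagonal, the iterate concentrates in a band of width of order $N/t$. Across this band its locally averaged squared entries follow the universal profile $K''$, where $K(x)=x(x^2+4\pi^2)/(12(e^x-1))$, and each row has a logistic spectral measure. For the whole matrix, the relative Frobenius norm of the off-diagonal part is asymptotic to $\pi/(\sqrt{12}\,t)$. The proofs rest on a local law for the subspaces that the algorithm computes.

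## 1. Introduction

This paper proves a universal limit theorem for the iterates of the QR algorithm on random positive-definite matrices. Starting from $X_0=H$, the algorithm factors $X_t$ into a unitary and an upper-triangular matrix and multiplies the factors in reverse order to obtain $X_{t+1}$. We work in exact arithmetic, with no shifts, deflation or preliminary tridiagonalization.

Pfrang, Deift and Menon [12] observed that the deflation times of eigenvalue algorithms have universal fluctuations. Deift and Trogdon proved theorems of this kind for the Toda flow [7] and for the QR algorithm on sample covariance matrices [8]. In [8], the time at which the last row decouples, at a sufficiently small tolerance, is governed by the gap between the two smallest eigenvalues. That analysis follows one row of $X_t$. We ask what the rest of the matrix is doing: *what is the shape of $X_t$ when both $N$ and $t$ are large?*

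The answer is that of an ideal Fermi gas being cooled. The projection onto the first $k$ computed basis vectors behaves like the Fermi–Dirac function
$$\big(1+(\mu/H)^{2t}\big)^{-1},$$
where $\mu$ is chosen to make the trace equal to $k$. About $N/t$ eigenvalues lie in the transition region of this function, and this number is the bandwidth of $X_t$.

The last row depends only on the spectral measure of one fixed vector. An interior row depends on all the $k\times k$ minors of $k$ rows of the eigenvector matrix, with $k$ comparable to $N$. Moreover, $H^t$ has condition number of order $e^{ct}$, so a single exceptional direction could dominate the quantities we study. Most of the work lies in excluding this for general entry distributions, discrete ones included.

### 1.1. Relation to previous work

For fixed $N$ and $t\to\infty$, the off-diagonal entries of $X_t$ generically decay geometrically, at rates given by ratios of eigenvalues. See [11], and see [15] for entrywise asymptotics. For random matrices, Ben Arous and Bourgade [3] related the corresponding rate for the Toda flow to the smallest gap. In our range of $t$, a typical ratio of neighboring bulk eigenvalues raised to the power $t$ is still close to one, so this theory does not apply.

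The Fermi–Dirac expression is known, in other notation, in randomized linear algebra. Dereziński, Liang, Liao and Mahoney [9] proved it for the expected projection onto a random sketch whose dimension is below the stable rank. Akhtiamov, Ghane and Hassibi [1] obtained the corresponding mean error of the polynomially filtered Gaussian randomized SVD. These results concern one subspace, drawn independently of the matrix. We need single basis vectors and pairs of nested subspaces, and our starting subspace is deterministic.

Our Gaussian estimates use the classical leave-one-out method [2]. To pass to general entries we use the Bernoulli interpolation, and the idea of a self-consistent comparison, of Knowles and Yin [10]. Enforcing a priori bounds by a smooth cutoff is in the spirit of Tao and Vu [14]. The use of parity to handle unmatched third moments is related to arguments in [5, 10].

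### 1.2. Open questions

We do not treat $t$ of order $N$, where the bandwidth should be of order one and individual gaps should matter. We do not treat aspect ratio one. Finally, our profile describes averages over blocks. We expect individual entries to be asymptotically Gaussian with the corresponding variance, but we do not prove this.

## 2. Main results

Let $H$ be a sample covariance matrix (SCM, see Definition 1), and let $\rho$ be the Marchenko–Pastur density. We order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_N$, opposite to [8]. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its probability exceeds $1-N^{-D}$ for large $N$. A random quantity is $o(1)$ if, for every fixed $\varepsilon>0$, its modulus is at most $\varepsilon$ w.o.p.

**Condition 2.1.** The integers $t=t_N$ satisfy $t\to\infty$ and $t\le N^{1-\delta}$, for a fixed $\delta\in(0,1)$.

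Call $k=k_N$ a *bulk index* if $k/N$ converges to a point of $(0,1)$. Define the quantile $\gamma=\gamma_k$, the bandwidth $w$ and the function $K$ by
$$\int_\gamma^\infty\rho=\frac kN,\qquad w=\frac{N\gamma\rho(\gamma)}{2t},\qquad K(x)=\frac{x\,(x^2+4\pi^2)}{12\,(e^x-1)},\qquad K(0)=\frac{\pi^2}3 .$$

**Theorem 1 (Universality).** *Let $H$ be a real or complex SCM and assume Condition 2.1. Let $k$ be a bulk index, and let $l\ge k$ satisfy $(l-k)/w\to x\in[0,\infty)$. Then*
$$\sum_{i\le k}\ \sum_{j>l}\big|[X_t]_{ij}\big|^2=\frac{\gamma^2w}{4t^2}\,\big(K(x)+o(1)\big).$$

Fix $x_1<x_2\le x_3<x_4$, and consider the block with rows in $(k+x_1w,k+x_2w]$ and columns in $(k+x_3w,k+x_4w]$. By inclusion–exclusion, its squared Frobenius norm is
$$\frac{\gamma^2w}{4t^2}\left(\int_{x_1}^{x_2}\!\!\int_{x_3}^{x_4}K''(v-u)\,dv\,du+o(1)\right).$$
In this sense $|[X_t]_{ij}|^2$ has local average $\frac{\gamma^2}{4t^2w}K''(|i-j|/w)$. The profile does not depend on the entry distribution, the symmetry class, the aspect ratio or the position in the bulk.

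The next result needs no averaging over rows. Let $\nu_k$ be the spectral measure of $X_t$ at the vector $e_k$, and put $E_k(t)=\sum_{j\ne k}|[X_t]_{kj}|^2$.

**Theorem 2.** *Let $H$ be an SCM, assume Condition 2.1, and let $k$ be a bulk index. The image of $\nu_k$ under $\lambda\mapsto2t\log(\lambda/\lambda_k)$ converges weakly, in probability, to the logistic law $d\xi/(4\cosh^2(\xi/2))$. Moreover,*
$$t\big([X_t]_{kk}-\lambda_k\big)=o(1),\qquad t^2E_k(t)=\frac{\pi^2\lambda_k^2}{12}+o(1).$$

**Theorem 3.** *For an SCM, under Condition 2.1,*
$$\frac{\|X_t-\operatorname{diag}X_t\|_F}{\|H\|_F}=\frac{\pi+o(1)}{\sqrt{12}\;t}.$$

The Frobenius halting criterion is listed, but not analyzed, in [8]. Theorem 3 determines its halting time for a range of tolerances that includes every fixed one.

**Corollary 1.** *Let $H$ be an SCM with aspect ratio $d$, and let $\tau_\epsilon=\min\{t\ge1:\|X_t-\operatorname{diag}X_t\|_F\le\epsilon\}$. If $\epsilon\ge N^{-1/2+\delta}$ and $\epsilon/\sqrt N\to0$, then*
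$$\frac{\epsilon\,\tau_\epsilon}{\sqrt N}=\pi\sqrt{\frac{1+d}{12}}+o(1).$$

Section 3 collects the results from random matrix theory that we use. Section 4 derives exact formulae for the algorithm, and Section 5 contains the proofs.

## 3. Results from random matrix theory

**Definition 1.** Fix $d\in(0,1)$ and let $M=\lfloor N/d\rfloor$. Let $V$ be a real or complex $M\times N$ matrix with independent entries of mean zero and variance one, whose $p$th absolute moments are bounded by constants $C_p$ for all $p$. In the complex case we also require the square of each entry to have mean zero. With $W=V/\sqrt M$, the matrix $H=W^*W$ is an SCM.

This class contains the one in [8]. With $d_N=N/M$ and $\lambda_\pm=(1\pm\sqrt{d_N})^2$, put
$$\rho(\lambda)=\frac{\sqrt{[(\lambda_+-\lambda)(\lambda-\lambda_-)]_+}}{2\pi d_N\lambda},\qquad m(\zeta)=\int\frac{\rho(\lambda)\,d\lambda}{\lambda-\zeta}.$$
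Both functions are bounded. We write $\rho[h]=\int h\rho$, and similarly for other measures. The notation $A\prec B$, or $A=O_\prec(B)$, means that $|A|\le N^\varepsilon B$ w.o.p. for every $\varepsilon>0$. All estimates are uniform in the parameters that are not declared fixed.

Label the columns of $W$ by $a,b\in\{1,\dots,N\}$ and its rows by $\alpha\in\{N+1,\dots,N+M\}$. Put $v_a=e_a$, $v_\alpha=W^*e_\alpha$, and
$$R(\zeta)=(H-\zeta)^{-1},\qquad \mathcal R(\zeta)=\begin{pmatrix}-\zeta&W^*\\W&-1\end{pmatrix}^{-1},\qquad\text{so that}\quad \mathcal R_{ij}=v_i^*Rv_j-\delta_{ij}\mathbf 1_{i>N}.$$
Set $m_a=m$ and $m_\alpha=d_N(1+\zeta m)-1$.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$ and let $J=[\lambda_--N^{-2/3+\varepsilon},\lambda_++N^{-2/3+\varepsilon}]$. The following hold for an SCM.*

1. *([4, Theorem 2.10]) $|\lambda_j-\gamma_j|\prec N^{-2/3}\min\{j,N+1-j\}^{-1/3}$. Consequently the spectrum lies in $J$ w.o.p., and for $C^1$ functions $h$,*
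$$\operatorname{tr}h(H)-N\rho[h]\prec\int_J|h'|.\tag{3.1}$$
2. *([10, Theorems 3.6 and 3.7]) Let $\zeta$ lie in a fixed compact subset of the open right half-plane. If $|\operatorname{Im}\zeta|\ge N^{-1+\varepsilon}$ or $\operatorname{dist}(\zeta,[\lambda_-,\lambda_+])\ge N^{-2/3+\varepsilon}$, then $\mathcal R_{ij}-\delta_{ij}m_i\prec N^{-\varepsilon/2}$.*

We also use two standard facts about real or complex Gaussians.

**Lemma 1.**

1. *(Hanson–Wright [13]) If $z,z'$ are independent standard Gaussian vectors and $A$ is deterministic, then $z^*Az-\operatorname{tr}A\prec\|A\|_F$ and $z^*Az'\prec\|A\|_F$.*
2. *(See [6].) For $p>q$, the least singular value of a standard Gaussian $p\times q$ matrix is at least $c(p-q)/\sqrt p$, with probability at least $1-e^{-(p-q)}$.*

For $\theta\in[0,1]^M$, let $\mathbb E^\theta$ refer to the following ensemble. Independently, each entry of row $\alpha$ has its given law with probability $\theta_\alpha$, and is Gaussian with the same variance otherwise. A derivative $\partial^r_{\alpha a}$ is taken in the real coordinates of $W_{\alpha a}$, with $r$ a multi-index in the complex case.

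**Lemma 2** ([10, (1.7)–(1.8)]). *Fix $L$. There are coefficients $|c^{\alpha a}_r(\theta_\alpha)|\le CN^{-|r|/2}$ such that, for every smooth $\Xi$ with bounded derivatives,*
$$\partial_{\theta_\alpha}\mathbb E^\theta\Xi=\sum_a\sum_{3\le|r|\le L}c_r^{\alpha a}\,\mathbb E^\theta\partial^r_{\alpha a}\Xi+O\Big(N^{1-\frac{L+1}2}\max_{a,\,|r|=L+1}\|\partial^r_{\alpha a}\Xi\|_\infty\Big).$$

*Proof.* The left side is a sum over $a$ of differences between two expectations. In the first, $W_{\alpha a}$ is replaced by an independent copy $\mathsf w^1$ of the given entry; in the second, by a Gaussian $\mathsf w^0$. Let $\mathsf w$ be the mixture, and define $c_r$ by the formal series
$$\sum c_rz^r=(\mathbb Ee^{z\cdot\mathsf w^1}-\mathbb Ee^{z\cdot\mathsf w^0})/\mathbb Ee^{z\cdot\mathsf w}.$$
Terms with $|r|\le2$ vanish. The resulting formula is exact for polynomials of degree at most $L$ in the entry, and Taylor's theorem at zero gives the remainder. ∎

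## 4. Fundamentals of the algorithm

We work on the event $H>0$, which holds w.o.p. For real $t\ge0$, let $Q(t)$ be the unitary factor in the QR factorization of $H^t$, and let $q_k$ be its columns. At integer times $X_t=Q(t)^*HQ(t)$; see [8, Section 5.2].

Let $P_k$ be the projection onto $\operatorname{span}(e_1,\dots,e_k)$. Then $\Pi_k(t)=\sum_{j\le k}q_jq_j^*$ is the orthogonal projection onto $H^t\operatorname{Ran}P_k$. For $l\ge k$ and any constant $c$,
$$\sum_{i\le k}\sum_{j>l}|[X_t]_{ij}|^2=\|\Pi_k(H-c)(1-\Pi_l)\|_F^2.\tag{4.1}$$
The measure $\nu_k$ is the spectral measure of $H$ at $q_k$. Its mean is $[X_t]_{kk}$ and its variance is $E_k(t)$.

The next lemma replaces the ill-conditioned matrix $H^t$ by a bounded one.

**Lemma 3.** *Let $0<F<1$ be Hermitian, and let $P$ be the orthogonal projection onto the range of a matrix $Z$ of full column rank. Put*
$$B=F(1-F)^{-1},\qquad S=(F-F^2)^{1/2},\qquad\Gamma=Z(Z^*BZ)^{-1}Z^*,$$
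*and let $\Pi$ be the orthogonal projection onto $B^{1/2}\operatorname{Ran}P$. Then $G=(F+P-1)^{-1}$ exists, and*
$$G=(1+B)\Gamma(1+B)-(1+B),\qquad \Pi=F+SGS.\tag{4.2}$$
*If $P=P_k$ and $B$ is a multiple of $H^{2t}$, then also*
$$SGe_k=(G_{kk}-1)^{1/2}q_k.\tag{4.3}$$

*Proof.* Multiply the proposed formula for $G$ by $F-(1-P)$. Since $F(1+B)=B$, $(1-P)\Gamma=0$ and $PB\Gamma=P$, the product is the identity. The second formula follows from $S(1+B)=B^{1/2}$ and $\Pi=B^{1/2}\Gamma B^{1/2}$.

For (4.3), the relation $\Gamma Be_k=e_k$ gives $Ge_k=(1+B)\Gamma e_k$. Hence $SGe_k=B^{1/2}\Gamma e_k$. This vector lies in $\operatorname{Ran}\Pi_k$, and its inner product with $B^{1/2}e_j$ is $\delta_{jk}$ for $j\le k$. Its squared norm is $\Gamma_{kk}=G_{kk}-1$. ∎

**Lemma 4.** *Let $\chi$ be the spectral projection of $H$ onto the eigenvalues below some level. Then $\|\chi\Pi_k(t)\|$ and $\|(1-\chi)(1-\Pi_k(t))\|$ are nonincreasing in $t$.*

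*Proof.* Applying a positive power of $H$ to a vector $v$ does not increase $\|\chi v\|/\|v\|$. For the second norm, use negative powers and $\operatorname{Ran}(1-\Pi_k(t))=H^{-t}\operatorname{Ran}(1-P_k)$. ∎

**Remark 4.1 (Reflection).** If the order of the coordinates is reversed, $Q(t)$ becomes the unitary factor of $H^{-t}$. The lower part of $X_t$ is therefore treated like the upper part, with $\log\lambda$ replaced by $-\log\lambda$ and the two spectral edges exchanged. Section 5 is unaffected by this replacement, because $\rho$ has square-root behavior at both edges. We give the proofs for $k\le2N/3$.

## 5. Proofs of the main theorems

The argument has four steps:

1. We formulate a local law for the matrix $G$ of Lemma 3.
2. We prove it for Gaussian entries.
3. We extend it to all SCMs by comparison.
4. We deduce estimates for one vector $q_k$ and for two projections $\Pi_k,\Pi_l$.

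### 5.1. Technical lemmas

Fix $\delta\in(0,1)$. Call $(k,t)$, with $t$ real, *admissible* if
$$N^\delta\le k\le2N/3,\qquad1\le t\le N^{2/3-\delta}k^{1/3}.$$
We assume this through Section 5.4. Put $\kappa=k/N$, $\Lambda=\log^2N$, $\Psi=N^{-\delta/100}$, and
$$\xi(\lambda)=2t\log\frac\lambda\mu,\qquad f=\frac1{1+e^{-\xi}},\qquad s=\frac1{2\cosh(\xi/2)},$$
where $\mu>0$ is determined by $\rho[f]=\kappa$. Note that $s^2=f(1-f)$. Define also
$$n=N\rho[s^2],\qquad\bar\nu=\frac{s^2\rho}{\rho[s^2]},\qquad\mu_*=\min\{\mu,\lambda_+\},\qquad\ell=\log\frac{\lambda_+}{\mu_*}+\frac1t,\qquad g(\lambda)=t(\lambda-\mu_*).$$
Let $\mathcal U$ be the set of $\zeta=e^y$ such that
$$\log\lambda_--1\le\operatorname{Re}y\le\log\lambda_++\ell,\qquad2|\operatorname{Im}y|\le\min\big\{1,\max\{1/t,|\operatorname{Re}y-\log\mu|\}\big\}.$$
All contour integrals run over $\mathcal C=\partial\mathcal U$. Take $\varepsilon=\delta/4$ in Theorem 4, and put $\eta(\zeta)=\operatorname{dist}(\zeta,J)$.

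**Lemma 5.** *We have $\kappa\asymp f(\lambda_+)\ell^{3/2}$, $n\asymp k/(t\ell)$ and $\bar\nu[g^2]\le C$. In particular,*
$$cN^\delta\le n\le k,\qquad c\kappa^{2/3}\le\ell\le C(\kappa^{2/3}+1/t).$$
*The functions $f$ and $s$ are holomorphic and bounded on $\mathcal U$, and $J\subset\mathcal U$. On $\mathcal C$ we have $\eta\ge c/t$, and Theorem 4(2) applies. Finally,*
$$\oint\frac{|d\zeta|}\eta\le C\log N,\qquad\oint|f||d\zeta|\le C\kappa^{2/3}\log N.\tag{5.1}$$

*Proof.* In the variable $u=\log(\lambda_+/\lambda)$, the density is comparable to $\sqrt{u(u_0-u)}$ on an interval $[0,u_0]$. Since $\kappa\le2/3$, we have $\mu\ge c$, and $\mu-\lambda_-\ge c$ once $t$ is large. The first three estimates follow by integrating $f\asymp\min\{1,e^\xi\}$ and $s^2\asymp e^{-|\xi|}$ against this density. The bounds on $n$ and $\ell$ follow because either $f(\lambda_+)\ge1/2$ or $\ell=1/t$.

On $\mathcal U$ we have $|\operatorname{Im}\xi|\le\max\{1,|\operatorname{Re}\xi|/2\}$. Hence $|1+e^{-\xi}|\ge c(1+e^{-\operatorname{Re}\xi})$, so $|f(\zeta)|\le Cf(|\zeta|)$.

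On the top and bottom of $\mathcal C$ we have $\eta\ge c|\operatorname{Im}y|$, and on the left side $\eta\ge c$. On the right side $\eta\ge c(\ell+|\operatorname{Im}y|)$, because $\ell\ge cN^{-2/3+2\delta/3}$. This proves the assertions about $\eta$ and Theorem 4(2).

The top, bottom and left sides contribute $O(f(\lambda_+)\ell)$ to the last integral. On the right side $|f|\le Cf(\lambda_+)$. That side has length $O(\ell\log N)$, because $f(\lambda_+)\ge1/N$ implies
$$2t\log(\mu/\mu_*)\le\log N.\tag{5.2}$$
Since $f(\lambda_+)\ell\le C\kappa^{2/3}$, we obtain (5.1). ∎

A *test function* is a deterministic function $h$ that is holomorphic near $\mathcal U$ and real on the real axis. We write $\|h\|_\infty=\sup_{\mathcal U}|h|$. By Cauchy's estimate, $|h'|\le Ct\|h\|_\infty$ on $J$.

A *tilt* of $f$ is a function $\tilde f=f+s^2h$, where $h$ is a test function with $\|h\|_\infty\le1/2$ and $\bar\nu[h]=0$. Then $\rho[\tilde f]=\kappa$, and $|\tilde f|\le C|f|$ on $\mathcal U$. On $J$, both $\tilde f/f$ and $(1-\tilde f)/(1-f)$ lie in $[1/2,3/2]$.

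For $F=\tilde f(H)$ and $\zeta\in\mathcal C$, (3.1) gives, w.o.p.,
$$\operatorname{tr}F=k+O_\prec(1),\quad\operatorname{tr}(F-F^2)\asymp n,\quad\operatorname{tr}R=Nm+O_\prec(1/\eta),\quad\|R\|_F^2\le CN/\eta.\tag{5.3}$$

To state the local law, put $\sigma(\zeta)=\eta(\zeta)^{-1/2}+\kappa^{-1/3}$ and
$$\omega_i=\begin{cases}\kappa^{-1/6},&i\le k,\\1,&i>k,\end{cases}\qquad\bar G_i=\begin{cases}1/\kappa,&i\le k,\\-1/(1-\kappa),&k<i\le N,\\0,&i>N.\end{cases}$$
A prime on $R,\mathcal R,m,\eta$ or $\sigma$ means evaluation at $\zeta'$. By (5.1),
$$\oint|\tilde f|\,\sigma^2\,|d\zeta|\le C\log N.\tag{5.4}$$

**Theorem 5 (Local law).** *Let $H$ be an SCM, let $(k,t)$ be admissible, and let $\tilde f$ be a tilt. Put $G=(\tilde f(H)+P_k-1)^{-1}$ and $Y_{ij}(\zeta,\zeta')=v_i^*RGR'v_j$. Then w.o.p., for all $i,j\le N+M$ and $\zeta,\zeta'\in\mathcal C$,*
$$|Y_{ij}-\delta_{ij}\bar G_i\,mm'|\le3\Psi\,\omega_i\omega_j\,\sigma\sigma'.\tag{5.5}$$

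Integrating (5.5) in both variables, and using $(\oint\sigma|d\zeta|)^2\le C\kappa^{-2/3}\log N$, gives
$$\kappa\,G_{kk}=1+O(\Psi\log N),\qquad\|G\|\le CN^2.\tag{5.6}$$

### 5.2. Main estimates for Gaussian matrices

Let $W$ be Gaussian. Its two matrices of singular vectors can be taken Haar distributed, independent of each other and of the eigenvalues. We condition on the eigenvalues and work in the eigenbasis of $H$.

In this basis $F=\operatorname{diag}(F_j)$ and $B=\operatorname{diag}(b_j)$, with $b_j\asymp e^{\xi(\lambda_j)}$. The vectors $e_1,\dots,e_N$ are obtained by orthonormalizing independent Gaussian vectors. We write $G_{(ij)}$ for entries in the eigenbasis.

Let $Z$ be a standard Gaussian $N\times k'$ matrix with rows $z_j^*$, where $k'\in\{k-2,k\}$. Put $A=\sum_jb_jz_jz_j^*$. Let $A_i$ and $A_{ij}$ be the same sum with the indicated terms omitted.

**Lemma 6.** $\|A_{ij}^{-1}\|\prec1/n$.

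*Proof.* Let $r=\lceil n\Lambda\rceil$. We first establish two properties of the weights.

(a) *We have $b_j\ge N^{10}$ for $j\le k-r$.* If $f(\lambda_+)<1/2$, then $n\ge k/2$ and there is no such $j$. Otherwise, by Lemma 5 and rigidity, at most $Cn\log^{3/2}N$ eigenvalues satisfy $|\xi|\le11\log N$. Since $\sum f(\lambda_j)=k+O_\prec(1)$, at least $k-r$ eigenvalues must satisfy $\xi>11\log N$.

(b) *For some $p$ with $cn/\log N\le p\le N-k$, we have $b_j\ge cn/(p\log N)$ for all $j\le k+p$.* Indeed,
$$cn\le\sum_{j\le k}(1-f(\lambda_j))+\sum_{j>k}f(\lambda_j)=2\sum_{j>k}f(\lambda_j)+O_\prec(1).$$
Comparison with the harmonic series gives a $p$ with $pf(\lambda_{k+p})\ge cn/\log N$. As $f\le1$ and $f$ is increasing, this $p$ has both properties.

Delete the omitted rows of $Z$. Let $Z_1$ consist of the remaining rows with index at most $k-r$, and $Z_2$ of the other remaining rows with index at most $k+p$. The matrix $Z_2$ has at most $r+p$ rows, and at least $\dim\ker Z_1+p-2$ rows.

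By Lemma 1(2) and independence, w.o.p. $\|Z_2v\|^2\ge cp^2/(p+r)$ for all unit vectors $v\in\ker Z_1$. By the same lemma, the nonzero singular values of $Z_1$ are at least $N^{-1/2}$. Also $\|Z_2\|\le C\sqrt N$.

Let $v$ be any unit vector. If its distance from $\ker Z_1$ is at least $N^{-3}$, then (a) gives $v^*A_{ij}v\ge N^3$. Otherwise (b) gives
$$v^*A_{ij}v\ge\frac{cn}{p\log N}\cdot\frac{p^2}{p+r}\ge\frac{cn}{\log^4N}.\qquad∎$$

**Lemma 7.** *Put $\beta_i=z_i^*A_i^{-1}z_i$ and $\beta=\operatorname{tr}A^{-1}$. Then $\beta_i$ and $\beta$ are $1+O_\prec(n^{-1/2})$. The matrix $G$ that Lemma 3 associates with $F$ and $Z$ satisfies $G_{(ij)}\prec n^{-1/2}$ for all $i,j$.*

*Proof.* By interlacing and Lemma 6, the traces of $A_i^{-1}$ and $A_{ij}^{-1}$ are $\beta+O_\prec(1/n)$. Their squared Frobenius norms are therefore $O_\prec((1+\beta)/n)$, and Lemma 1 gives
$$\beta_i=\beta+O_\prec\big((1+\beta)n^{-1/2}\big).$$
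The Sherman–Morrison formula gives $\Gamma_{(ii)}=\beta_i/(1+b_i\beta_i)$. Hence, by (4.2),
$$G_{(ii)}=\frac{\beta_i-1}{1+F_i(\beta_i-1)},\qquad\sum_iF_i(1-F_i)\,G_{(ii)}=k'-\operatorname{tr}F=O_\prec(1).$$
Since $\sum F_i(1-F_i)\asymp n$, this forces $\min\beta_i\le1+O_\prec(1/n)$ and $\max\beta_i\ge1-O_\prec(1/n)$. The claims about $\beta$, $\beta_i$ and $G_{(ii)}$ follow. For $i\ne j$,
$$G_{(ij)}=\frac{(1+b_i)(1+b_j)\,z_i^*A_{ij}^{-1}z_j}{(1+b_i\beta_i)(1+b_jz_j^*A_{ij}^{-1}z_j)}\prec n^{-1/2},$$
again by Lemma 1. ∎

Consequently, for diagonal matrices $D_1,D_2$,
$$|\operatorname{tr}D_1GD_2|+\|D_1GD_2\|_F\prec n^{-1/2}\|D_1\|_F\|D_2\|_F.\tag{5.7}$$

**Proposition 1.** *For Gaussian $W$, the left side of (5.5) is $O_\prec(n^{-1/2}\omega_i\omega_j\sigma\sigma')$.*

*Proof.* **Both indices at most $k$.** By invariance we may take $i,j\in\{1,2\}$. Let $Z$ have $k$ columns, and let $\mathbf Z$ consist of the first two. Then $(e_1,e_2)=N^{-1/2}\mathbf Z\,(1+O_\prec(N^{-1/2}))$.

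Let $G_0$ be the matrix that Lemma 3 associates with the other $k-2$ columns. It is independent of $\mathbf Z$. Applying the Schur complement formula to $(Z^*BZ)^{-1}$ in (4.2) gives
$$G=G_0+(1-G_0F)\mathbf Z\,\big[\mathbf Z^*(F-FG_0F)\mathbf Z\big]^{-1}\mathbf Z^*(1-FG_0).\tag{5.8}$$
Use Lemma 1, (5.3) and (5.7), together with $\|F\|_F^2\le Ck$ and $n\le k$. As $2\times2$ matrices,
$$\begin{aligned}N^{-1}\mathbf Z^*(F-FG_0F)\mathbf Z&=\kappa\big(1+O_\prec(n^{-1/2})\big),\\N^{-1}\mathbf Z^*R(1-G_0F)\mathbf Z&=m+O_\prec\big(\sqrt{\kappa/(n\eta)}\big),\\N^{-1}\mathbf Z^*RG_0R'\mathbf Z&=O_\prec\big((n\eta\eta')^{-1/2}\big).\end{aligned}$$
Substitution in (5.8) proves the claim, because $\eta^{-1/2}+\kappa^{-1/2}\le\kappa^{-1/6}\sigma$.

We record one more consequence. The entries of $\mathbf Z^*RG_0$ are $O_\prec(\sqrt{N/(n\eta)})$, and those of $\mathbf Z^*(1-FG_0)$ are $O_\prec(\sqrt{k/n})$. By (5.8), the entries of $e_i^*RG$ are then $O_\prec(n^{-1/2}\omega_i\sigma)$. Thus, for $i\le k$,
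$$\|v_i^*RGR'\|\prec\sqrt{N/n}\;\omega_i\sigma\sigma'.\tag{5.9}$$

**The other off-diagonal entries.** Condition on $P_k$, and hence on $G$. For $j>k$, the vector $v_j$ is a bounded linear image of a uniform unit vector in a space of dimension at least $N/4$. This remains true after conditioning on the unit vector underlying one other $v_i$.

By (5.7), the bound (5.9) therefore holds for $i>k$ as well. For $j>k$ and $i\ne j$ we get $Y_{ij}\prec N^{-1/2}\|v_i^*RGR'\|$, as required. The case $j\le k<i$ follows by taking adjoints.

**The other diagonal entries.** By Lemma 1 and (5.7), up to errors $O_\prec(n^{-1/2}\sigma\sigma')$,
$$Y_{\alpha\alpha}=\frac{\operatorname{tr}(HRGR')}M,\qquad Y_{aa}=\frac{\operatorname{tr}(RGR')-\sum_{b\le k}Y_{bb}}{N-k}\quad(k<a\le N).$$
Both traces are absorbed in the error by (5.7). By the first case, $\sum_{b\le k}Y_{bb}=Nmm'+O_\prec(Nn^{-1/2}\sigma\sigma')$. ∎

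### 5.3. Main estimates for general matrices

The following comparison principle requires no prior information about the non-Gaussian ensemble.

**Proposition 2.** *Let $\mathcal F$ be a family of at most $N^C$ smooth complex functions on an open set $\mathcal O$ of $M\times N$ matrices. Let each $\phi\in\mathcal F$ carry a set $I_\phi$ of at most two indices. Put $\mathcal G=\{W\in\mathcal O:\max_\phi|\phi|\le2\}$, and assume the following.*

1. *The set $\mathcal G$ is closed. Both $\mathcal O$ and every $|\phi|$ are invariant under changing the sign of a row.*
2. *Let $W\in\mathcal G$, and let $I$ consist of a row index $\alpha$ and at most three column indices. As a function of the real coordinates of $W_{\alpha a}$, $a\in I$, each $\phi$ extends holomorphically to the polydisc with radii $\Lambda^{-2}/\omega_a$. There it differs from $\phi(W)$ by at most $C/\Psi$, and by at most $C\Psi$ if $I_\phi\cap I=\emptyset$.*
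3. *For Gaussian $W$, w.o.p. $W\in\mathcal O$ and $\max_\phi|\phi|\le1/2$.*

*Then $W\in\mathcal G$ w.o.p. for every SCM.*

*Proof.* Put
$$\mathcal S=\sum_{\phi}e^{\Lambda(|\phi|^2-1)}$$
on $\mathcal O$, and $\mathcal S=\infty$ elsewhere. Let $\mathcal S_I$ be the part of the sum with $I_\phi\cap I\ne\emptyset$. For a fixed integer $j\ge1$, put $p_j=\sup_\theta\mathbb P^\theta(\mathcal S>j)$. We show that, for every $D$,
$$p_{j+1}\le\Lambda^C\Psi\,p_j+N^{-D}.\tag{5.10}$$
A bounded number of iterations then gives a fixed $j$ with $p_j\le3N^{-D}$. Since $\mathcal S\le j$ implies $W\in\mathcal G$, this proves the proposition.

Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty]$. Put $\Phi=\Theta(\mathcal S-j)$. This function equals $1$ outside the closed set $\mathcal G$, so it is smooth everywhere.

Let $\partial$ be a derivative of order $r\ge1$ in the entries $(\alpha,a_1),\dots,(\alpha,a_r)$, with all indices in a set $I$ as in (2). Cauchy's estimate and the chain rule give
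$$|\partial\Phi|\le\Lambda^{C}\,\omega_{a_1}\cdots\omega_{a_r}\,\big(\Psi+\Psi^{-r}\mathcal S_I\big)\,\mathbf 1_{j<\mathcal S\le j+1},\tag{5.11}$$
where $C$ depends on $r$ and $j$. In particular $\|\partial\Phi\|_\infty\le N^{r/4}$. We will apply Lemma 2 to $\Phi$ and to its derivatives of order at most six. For large $L$, all the remainders are below any prescribed power of $N$, and we omit them.

Since $\sum_a\omega_a^4\le2N$ and $\omega_a/\Psi\le N^{1/4}$,
$$\sum_a\Big(\frac{\omega_a}{\Psi\sqrt N}\Big)^r\le\begin{cases}2N^{-1/2}\Psi^{-3},&r\ge3,\\2N^{-1}\Psi^{-4},&r\ge4,\\2N^{-5/4}\Psi^{-4},&r\ge5.\end{cases}\tag{5.12}$$
Expand $\sum_\alpha|\partial_{\theta_\alpha}\mathbb E^\theta\Phi|$ by Lemma 2. By (5.11) and (5.12), the terms of order at least five contribute at most $\Lambda^CN^{-1/4}\Psi^{-4}p_j$.

Consider next a third derivative $\partial^3_{\alpha a}\Phi$. By (1) it is odd in row $\alpha$, so its expectation vanishes at $\theta_\alpha=0$. Integrate from there in $\theta_\alpha$ alone, and apply Lemma 2 a second time. The terms in which the new derivative has order at least four contribute at most $\Lambda^CN^{-1/2}\Psi^{-7}p_j$ in total.

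What remains are expectations of $\partial^3_{\alpha b}\partial^3_{\alpha a}\Phi$ at intermediate values of $\theta_\alpha$. Move $\theta_\alpha$ back to its original value. By a third application of Lemma 2, the total cost is at most $\Lambda^CN^{-1/2}\Psi^{-9}p_j$. We conclude that
$$\sum_\alpha|\partial_{\theta_\alpha}\mathbb E^\theta\Phi|\le\frac C{N^2}\sum_{\alpha,a}\mathbb E^\theta|\partial_{\alpha a}^4\Phi|+\frac C{N^3}\sum_{\alpha,a,b}\mathbb E^\theta|\partial_{\alpha b}^3\partial_{\alpha a}^3\Phi|+\Psi p_j,$$
with an implicit sum over multi-indices in the complex case.

All expectations now refer to the same ensemble, so we can sum inside them. Use (5.11), together with $\sum_i\mathcal S_{\{i\}}\le2\mathcal S$ and $\omega_a^4\le N/k$. The right side is at most
$$\Lambda^C(\Psi+\Psi^{-6}/k)\,p_j\le2\Lambda^C\Psi p_j.$$
Integrate along the segment from $0$ to $\theta$. By (3), $\mathbb E^0\Phi$ is smaller than any power of $N$. Since $\mathbb P^\theta(\mathcal S>j+1)\le\mathbb E^\theta\Phi$, this proves (5.10). ∎

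*Proof of Theorem 5.* Whenever $H$ has no eigenvalue on $\mathcal C$, define
$$F=-\frac1{2\pi i}\oint\tilde f(\zeta)R(\zeta)\,d\zeta.$$
This equals $\tilde f(H)$ w.o.p. Let $\mathcal O$ be the set where $F$ is defined and $F+P_k-1$ is invertible. With $\iota$ the inclusion of $\mathbb C^N$ in $\mathbb C^{N+M}$, we have $Y=\mathcal R\iota G\iota^*\mathcal R'$.

Let $\mathcal F$ consist of the functions
$$\frac{\mathcal R_{ij}-\delta_{ij}m_i}\Psi,\qquad\frac{Y_{ij}-\delta_{ij}\bar G_imm'}{\Psi\omega_i\omega_j\sigma\sigma'},\qquad I_\phi=\{i,j\},$$
with $\zeta,\zeta'$ in an $N^{-20}$-net of $\mathcal C$. We verify the hypotheses of Proposition 2. Hypothesis (3) follows from Theorem 4(2) and Proposition 1.

On $\mathcal G$ we have $\|\mathcal R\|\le CN$ at the net points. By the resolvent identity, the bounds defining $\mathcal G$ extend to all of $\mathcal C$, with $3$ in place of $2$. In particular (5.5) holds on $\mathcal G$. Both $R$ and $G=(H-\zeta)\iota^*Y\iota(H-\zeta')$ stay bounded along any convergent sequence in $\mathcal G$, so $\mathcal G$ is closed. Changing the sign of a row only changes the signs of some off-diagonal entries of $\mathcal R$ and $Y$. This proves (1).

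For (2), complexifying the entries adds to $\mathcal R^{-1}$ a matrix $\Delta$ supported on the positions $(\alpha,a)$ and $(a,\alpha)$, $a\in I$. Its entries are $O(\Lambda^{-2}/\omega_a)$. Mark perturbed quantities by a superscript $\Delta$. Then
$$\mathcal R^\Delta=\mathcal R-\mathcal RT\mathcal R,\qquad T=T(\zeta)=\sum_{p\ge0}\Delta(-\mathcal R\Delta)^p.$$
The matrix $T$ is supported on $I\times I$, and $|T_{ij}|\le C\Lambda^{-2}/(\omega_i\omega_j)$. Hence
$$\dot F:=F^\Delta-F=\frac1{2\pi i}\oint\tilde f\;\iota^*\mathcal RT\mathcal R\iota\;d\zeta.\tag{5.13}$$
Expand $G^\Delta=\sum_pG(-\dot FG)^p$. Between consecutive factors of $T$ stands a factor $Y$, whose entries are $O(\omega_i\omega_j\sigma\sigma')$. The weights $\omega$ cancel, and by (5.4) each further order costs a factor $C\Lambda^{-2}\log N$. The series therefore converges uniformly.

Let $\psi_i=1$ for $i\in I$, and $\psi_i=\Psi$ otherwise. The same expansion shows that $\hat Y=\mathcal R\iota G^\Delta\iota^*\mathcal R'$ satisfies
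$$|\hat Y_{ij}-Y_{ij}|\le C\psi_i\psi_j\,\omega_i\omega_j\,\sigma\sigma'.\tag{5.14}$$
Indeed, an outer index not in $I$ occurs in an off-diagonal entry of $Y$.

Finally, $Y^\Delta=(1-\mathcal RT(\zeta))\,\hat Y\,(1-T(\zeta')\mathcal R')$, and $|\mathcal R_{ij}|+|\mathcal R_{ji}|\le C\psi_i$ for $j\in I$. Thus $Y^\Delta-Y$ also obeys the bound (5.14), and $|\mathcal R^\Delta_{ij}-\mathcal R_{ij}|\le C\psi_i\psi_j$. Dividing by the normalizations gives (2). ∎

### 5.4. Main estimates for the QR algorithm

From now on $F=f(H)$ and $S=s(H)$, so that $\Pi_k=F+SGS$. Let $\chi_+$ and $\chi_-$ be the spectral projections of $H$ onto $\{\xi>\Lambda\}$ and $\{\xi<-\Lambda\}$.

**Proposition 3.** *Let $H$ be an SCM, let $(k,t)$ be admissible, and let $h$ be a test function. The following hold w.o.p.*

1. $\nu_k[h]=\bar\nu[h]+O(\Psi^{1/3}\|h\|_\infty)$.
2. *For all $t'\ge t$,* $\ \|\chi_-\Pi_k(t')\|+\|\chi_+(1-\Pi_{k-1}(t'))\|\le e^{-\Lambda/4}$.
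3. $\nu_k[g^p]=\bar\nu[g^p]+O(1/\Lambda)$ *for $p=1,2$.*

*Proof.* (1) We may assume $\bar\nu[h]=0$ and $\|h\|_\infty\le1$. Let $G^u$ correspond to the tilt $f+us^2h$, with $u=\Psi^{1/2}$. Writing $h$ for $h(H)$,
$$G^u=G-u\,GSh\,(1+uSGSh)^{-1}SG.$$
Here $\|SGS\|=\|\Pi_k-F\|\le1$. By (4.3),
$$G^u_{kk}-G_{kk}=-(G_{kk}-1)\big(u\,\nu_k[h]+O(u^2)\big).$$
By (5.6), the left side is $O(\Psi\log N/\kappa)$, while $G_{kk}-1\ge1/(4\kappa)$. This proves (1).

(2) By (4.2), both $\|\chi_-\Pi_k\chi_-\|$ and $\|\chi_+(1-\Pi_k)\chi_+\|$ are at most $e^{-\Lambda}(1+\|G\|)$. By (4.3), $\|\chi_+q_k\|^2\le4e^{-\Lambda}\|G\|^2$. With (5.6), this proves the claim for $t'=t$. Lemma 4 extends it to later times.

(3) Apply (1) to $h=g^pe^{-\xi^2/\Lambda^6}$. By (5.2), $|g|\le C(|\xi|+\log N)$ on $\mathcal U$, so $\|h\|_\infty\le C\Lambda^{3p}$. For real $|\xi|\le\Lambda$ we have $|h-g^p|\le C\Lambda^{p-4}$. The set $\{|\xi|>\Lambda\}$ has $\bar\nu$-measure smaller than any power of $N$. By (2) the same holds for $\nu_k$, since $q_k\in\operatorname{Ran}\Pi_k\cap\operatorname{Ran}(1-\Pi_{k-1})$. ∎

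In the next statement, the subscripts $k$ and $l$ distinguish the objects attached to $(k,t)$ and $(l,t)$. Unmarked objects belong to $(k,t)$.

**Proposition 4.** *Let $H$ be an SCM. Let $(k,t)$ and $(l,t)$ be admissible, with $cN\le k\le l$ and $x_N:=2t\log(\mu_k/\mu_l)\le C$. Put $f_{kl}=f_k(1-f_l)$. For each test function with $\|h\|_\infty\le1$, w.o.p.*
$$\|\Pi_kh(H)(1-\Pi_l)\|_F^2=N\left(\rho[f_{kl}h^2]-\frac{\rho[f_{kl}h]^2}{\rho[f_{kl}]}\right)+O(n\Psi).\tag{5.15}$$

*Proof.* Note that $f_{kl}\asymp s^2$, and that the left side equals $\operatorname{tr}(\Pi_kh(1-\Pi_l)h)$.

**Gaussian entries.** Use the notation of Section 5.2, with vectors $z_j$ of length $l$, and put $h_j=h(\lambda_j)$. Form $A$ from the first $k$ coordinates of the $z_j$, and extend its inverse by zero. Let $\hat A=e^{x_N}\sum b_jz_jz_j^*$ and $\hat\beta_i$ be the corresponding objects for $l$. The Sherman–Morrison formula gives
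$$\sum_{j\ne i}[\Pi_k]_{(ij)}h_j[\Pi_l]_{(ji)}=\frac{e^{x_N}b_i\;z_i^*\mathcal N_iz_i}{(1+b_i\beta_i)(1+e^{x_N}b_i\hat\beta_i)},\qquad\mathcal N_i=A_i^{-1}\Big(\sum_{j\ne i}b_jh_jz_jz_j^*\Big)\hat A_i^{-1}.$$
The matrix $\mathcal N_i$ is the product of $A_i^{-1/2}$, a contraction, and $\hat A_i^{-1/2}$. By Lemmas 6 and 7,
$$\|\mathcal N_i\|\prec1/n,\qquad\|\mathcal N_i\|_F\prec n^{-1/2},\qquad\operatorname{tr}\mathcal N_i\prec1.$$
The same bounds hold for the matrix $\mathcal N$ formed with no term omitted, and $\mathcal N-\mathcal N_i$ has rank at most three. Hence $z_i^*\mathcal N_iz_i=\operatorname{tr}\mathcal N+O_\prec(n^{-1/2})$.

Lemma 7 also gives $[\Pi_k]_{(ii)}[1-\Pi_l]_{(ii)}=f_{kl}(\lambda_i)(1+O_\prec(n^{-1/2}))$. Therefore
$$[\Pi_kh(1-\Pi_l)]_{(ii)}=f_{kl}(\lambda_i)\big(h_i-e^{x_N}\operatorname{tr}\mathcal N+O_\prec(n^{-1/2})\big).$$
These numbers sum to zero, because $(1-\Pi_l)\Pi_k=0$. So, up to $O_\prec(n^{-1/2})$, the constant $e^{x_N}\operatorname{tr}\mathcal N$ is the mean of the $h_i$ with weights $f_{kl}(\lambda_i)$. Multiplying by $h_i$, summing, and using (3.1) proves (5.15) with error $O_\prec(\sqrt n)$.

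**General entries.** For each of $k$ and $l$, define $F$ and $S$ by contour integrals, as in the proof of Theorem 5, and put $\Pi=F+SGS$. Define $h(H)$ by a contour integral too. These definitions agree w.o.p. with the original ones.

Apply Proposition 2 to the union of the two families used for $k$ and $l$, together with one more function $\phi_*$. It is the difference between $\operatorname{tr}(\Pi_kh(1-\Pi_l)h)$ and the main term of (5.15), divided by $n\Psi$. We set $I_{\phi_*}=\emptyset$. All weights $\omega_i$ are now of order one, and only hypothesis (2) for $\phi_*$ remains to be checked.

With $\|\cdot\|_1$ the trace norm, it suffices to show that on $\mathcal G$, for both projections,
$$\|\Pi\|\le C,\qquad\|\Pi^\Delta-\Pi\|_1+\|h(H)^\Delta-h(H)\|_1\le\Lambda^C.\tag{5.16}$$
Indeed, $\phi_*$ then changes by at most $\Lambda^C/(n\Psi)\le\Psi$.

On $\mathcal O$ we still have $0\le F\le1$ and $S^2=F-F^2$. Let $P$ be the relevant coordinate projection. Inserting $(1-P)G=FG-1$ into $G(1-P)^2G=G(1-P)G$ gives
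$$GS^2G=1+G-FG-GF.\tag{5.17}$$
Thus $\|SGS\|^2\le1/4+\|SGS\|$, which proves the first bound in (5.16).

Next, $\|Rv_i\|^2=\operatorname{Im}\mathcal R_{ii}/\operatorname{Im}\zeta\le C\min\{N,|\operatorname{Im}\zeta|^{-1}\}$. Its integral over $\mathcal C$ is $O(\log N)$. By the resolvent identity,
$$v_i^*R(\bar\zeta)FGR(\zeta)v_i=-\frac1{2\pi i}\oint f(\zeta')\,\frac{Y_{ii}(\zeta',\zeta)-Y_{ii}(\bar\zeta,\zeta)}{\zeta'-\bar\zeta}\,d\zeta'.$$
The integrand is bounded by $N^C$, and also by $C(\sigma^2+\sigma'^2)/|\zeta'-\bar\zeta|$. Since $\kappa\ge c$, we have $\oint\sigma^2|d\zeta|\le C\log N$. Integrating over $\zeta$ and using (5.17), we obtain
$$\oint\big(\|Rv_i\|^2+\|SGRv_i\|^2\big)|d\zeta|\le C\Lambda.\tag{5.18}$$

The increments $\dot S=S^\Delta-S$ and $h(H)^\Delta-h(H)$ have the form (5.13), with $s$ or $h$ in place of $\tilde f$. The resolvent identity for $G^\Delta$ gives
$$\Pi^\Delta-\Pi=\dot F-SG\dot FGS+SG\dot S+\dot SGS+(\dot S-SG\dot F)\,G^\Delta\,(\dot S-\dot FGS).$$
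The first four terms, and the increment of $h(H)$, are single contour integrals of boundedly many rank-one matrices. These have bounded coefficients and are built from the vectors in (5.18), with $i\in I$. The last term is a double integral of such matrices. Its coefficients are bounded multiples of the entries of $T(\zeta)\hat YT(\zeta')$, which are $O(\sigma\sigma')$. The Cauchy–Schwarz inequality and (5.18) now give (5.16). ∎

### 5.5. Conclusion of the proofs

Under Condition 2.1 we use the preceding results with $\delta/2$ in place of $\delta$. By Remark 4.1, in Theorems 1 and 2 we may assume $\lim k/N\le1/2$. Then $(k,t)$ and $(l,t)$ are admissible for large $N$.

The function $f-\mathbf 1_{\xi>0}$ is odd in $\xi$ and decays exponentially, so $\mu=\gamma+O(t^{-2})$. Locally uniformly in $\xi$,
$$N\rho(\lambda)\,d\lambda=w\,(1+o(1))\,d\xi,\qquad g=\tfrac12\gamma\xi+o(1).\tag{5.19}$$
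On the whole support, the first density is $O(w)$ and $|g|\le C|\xi|$. This justifies the uses of dominated convergence below. In particular $n/w\to1$.

*Proof of Theorem 1.* We have $l-k=N\rho[f_l-f_k]$. By (5.19) and monotonicity in $\mu_l$, it follows that $x_N\to x$.

Let $h=ge^{-\xi^2/\Lambda^6}$. At most $Cn\Lambda$ eigenvalues satisfy $|\xi|\le\Lambda$, and at those $|g-h|\le C\Lambda^{-3}$. By Proposition 3(2), $\Pi_k\chi_-$ and $\chi_+(1-\Pi_l)$ are smaller than any power of $N$. Hence
$$\|\Pi_k(g-h)(H)(1-\Pi_l)\|_F=o(\sqrt n).$$
Apply Proposition 4 to $h/\|h\|_\infty$, where $\|h\|_\infty\le C\Lambda^3$. In the variable $\xi$, the weight $f_{kl}$ converges to
$$\frac1{(1+e^{-\xi})(1+e^{\xi+x})}=\frac1{e^x-1}\int_0^x\frac{du}{4\cosh^2((\xi+u)/2)},$$
with the obvious interpretation at $x=0$. This function has total mass $x/(e^x-1)$. After normalization, it is the density of a logistic variable minus an independent uniform variable on $[0,x]$, so its variance is $\pi^2/3+x^2/12$. The product of the mass and the variance is $K(x)$. By (5.19),
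$$\|\Pi_kg(H)(1-\Pi_l)\|_F^2=\tfrac14\gamma^2w\,(K(x)+o(1)).$$
Since $g(H)=t(H-\mu)$, the theorem follows from (4.1). ∎

*Proof of Theorem 2.* By (5.19), the law of $\xi$ under $\bar\nu$ tends to the logistic law. Equivalently, the law of $f$ tends to the uniform law on $[0,1]$. Proposition 3(1), applied to $h=f^p$ for $p=1,2,\dots$, transfers this to $\nu_k$. By rigidity $t(\lambda_k-\mu)=o(1)$, so $\mu$ may be replaced by $\lambda_k$.

Proposition 3(3) and (5.19) give $\nu_k[g]=o(1)$ and $\nu_k[g^2]=\pi^2\gamma^2/12+o(1)$. These yield the remaining two assertions. ∎

*Proof of Theorem 3.* We must evaluate $\sum_kE_k(t)$. For fixed $\varepsilon>0$, the preceding proof is uniform in $\varepsilon N\le k\le(1-\varepsilon)N$. For every admissible $(k,t)$, Proposition 3(3) and Lemma 5 give $E_k(t)\le C/t^2$. So the admissible indices below $\varepsilon N$ contribute at most $C\varepsilon N/t^2$.

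The inadmissible indices $k\le2N/3$ satisfy $k\le k_0:=\max\{N^{\delta/2},N^{1-3\delta/2}\}$. We claim that, w.o.p.,
$$E_k(t)\le C\Lambda^2\big(t^{-2}+N^{-4/3+\delta}k^{-2/3}\big).\tag{5.20}$$
Suppose first that $k\ge k_1:=\lceil N^{\delta/2}\rceil$. Apply Proposition 3(2) at the admissible time $t_0=\min\{t,N^{2/3-\delta/2}k^{1/3}\}$. At time $t$, all but a negligible part of $\nu_k$ lies in an interval of length $C\Lambda/t_0$. This gives (5.20).

For $k<k_1$, use $q_k\in\operatorname{Ran}\Pi_{k_1}(t)$ and apply the same proposition to $k_1$, with its time $t_0$. By Lemma 5, the interval now has length at most $C((k_1/N)^{2/3}+\Lambda/t_0)$. This again gives (5.20).

Summing (5.20) over $k\le k_0$ gives at most $C\Lambda^2(k_0/t^2+N^{-1+\delta})$. This is $o(N/t^2)$, because $N/t^2\ge N^{-1+2\delta}$. The other end of the diagonal is covered by Remark 4.1. Letting $\varepsilon\to0$, we find
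$$t^2\sum_kE_k(t)=\frac{\pi^2}{12}\sum_k\lambda_k^2+o(N).$$
Finally, $\sum\lambda_k^2=\|H\|_F^2=N(1+d+o(1))$. ∎

*Proof of Corollary 1.* Put $t_*=\pi\sqrt{(1+d)N/12}\,/\epsilon$. Then $t_*\to\infty$ and $t_*\le CN^{1-\delta}$.

For $N/3\le k\le2N/3$ and $1\le t\le2t_*$, the density of $g$ under $\bar\nu$ is bounded, so its variance is bounded below. Proposition 3(3) then gives $\|X_t-\operatorname{diag}X_t\|_F\ge c\sqrt N/t$ for all these integers $t$, w.o.p. Hence $\tau_\epsilon>c't_*$ for some $c'>0$.

Theorem 3, with $\delta/2$ in place of $\delta$, holds w.o.p. along every sequence of integers in $[c't_*,2t_*]$. By a union bound it holds simultaneously for all of them. Therefore $\tau_\epsilon/t_*=1+o(1)$. ∎
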